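# Whole Robustness and Uniform Asymptotic Coverage in Bayesian Regression with Heteroscedastic Symmetric Unimodal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wholly robust posterior discards distant outliers, but its credible sets may undercover when the model for the other errors is wrong. We show that finitely many extra parameters repair this, with no correction to Bayes' rule. The error is modelled as a super heavy-tailed term plus a normal term, whose variance is an unknown quadratic function of the covariates with a known positive floor. The posterior is wholly robust under a majority condition. For a fixed number of bounded covariates, its credible sets have diameter of order $n^{-1/2}$ and at least nominal asymptotic coverage. This holds uniformly over independent symmetric unimodal errors, each with its own distribution, provided that a positive fraction of them are of moderate size and spread over the design. No moments are needed. The sample may also contain $o(\sqrt n)$ arbitrary outliers and, under a majority condition, a positive fraction of outliers at distance much larger than $\sqrt n$. For designs with finitely many cells, bounded error densities and a small floor, a version of the model has exact limiting coverage. Conversely, a smooth regular model with bounded scores is valid in this sense only if it satisfies a heat equation that forces the quadratic variance terms.

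## 1 Introduction

A regression analysis can be misled by a few wild observations. It can also be misled by the ordinary ones, when their spread varies in a way that the model does not allow. The first failure puts the posterior in the wrong place, and the second gives it the wrong width. This paper is about guarding against both with one parametric Bayesian model.

The first failure is the subject of the theory of conflict resolution (O'Hagan and Pericchi, 2012). Desgagné (2015) obtained *whole robustness* for location and scale: the posterior converges to the one based on the nonoutliers as the outliers move away. Desgagné and Gagnon (2019) did so for regression through the origin with error scale $\sigma|x|^\theta$, $\theta$ known, and applied the result to ratio estimation. They named robust $t$-tests and ANOVA as eventual goals. Multiple regression was treated by Gagnon, Desgagné and Bédard (2020), Hamura, Irie and Sugasawa (2022, 2024) and Gagnon (2025). These theorems do not say whether the limiting posterior can be trusted, and a test requires exactly that. Super heavy tails are adopted for protection rather than as a description of the errors, and the variance function is seldom known. For ratio estimation, the harm done by a wrong variance function was documented by Royall and Cumberland (1981).

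Under misspecification, the posterior covariance generally differs from the sampling covariance (Kleijn and van der Vaart, 2012; see Jewson, 2026, for a review). The usual remedies replace the posterior by a sandwich approximation or alter the updating rule (Müller, 2013; Frazier, Drovandi and Kohn, 2023). Robust losses do not remove the problem (Marusic, Avella Medina and Rush, 2025). Han, Kobayashi and Sugasawa (2026) even found zero limiting coverage for a super heavy-tailed quantile regression, and restored it by a separate simulation. Some uncorrected posteriors with infinite-dimensional priors are known to be valid. Norets (2015) uses a normal likelihood with a nonparametric variance function, and Chae, Kim and Kleijn (2019) treat identically distributed symmetric errors. Both impose moment or tail conditions. We know of no earlier wholly robust posterior that is valid under unknown heteroscedasticity.

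Our strategy is to let the regression coefficients vary normally from one observation to the next, with an unknown covariance, and to add a super heavy-tailed error. The random coefficients need not exist. Their role is that the score for their covariance is the gap between the two forms of the information matrix, so fitting them closes the gap or leaves it with a harmless sign. The identity behind this is due to Chesher (1984), who interpreted the information matrix test of White (1982) as a test for random parameters. Random coefficients go back to Hildreth and Houck (1968), and Wang and Blei (2018) proposed them as a general device for robustness. An outlier component that is not scaled by $\sigma$ was used by Hamura, Irie and Sugasawa (2024).

The model is described in Section 2.1 and its whole robustness is stated in Section 2.2. The main result, in Section 2.3, is that its credible sets are asymptotically valid uniformly over independent symmetric unimodal errors, under conditions on the design and on the outliers. Every observation may have its own error distribution, and no pseudo-true variance function is assumed to be unique. Section 2.4 shows that, among smooth regular models with bounded scores, the random coefficients are necessary. Section 3 treats $t$-tests, ANOVA and finite population ratios. All proofs are in Section 5.

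## 2 Resolution of Conflicts and Coverage in Linear Regression

### 2.1 Model

**(i)** The known vectors $x_1,\dots,x_n$ lie in a compact set $\mathcal X$ that spans $\mathbb R^d$. A working scale such as $|x_i|^\theta$ is handled by dividing $y_i$ and $x_i$ by it, and we suppose that this has been done. Let $\mathcal W$ be the space of functions on $\mathcal X$ of the form $w(x)=c+x^T\Gamma x$, with norm $\|w\|=\max_{\mathcal X}|w|$. Let $\mathcal C\subset\mathcal W$ be a closed convex cone of nonnegative functions that contains the constant $1$ and every function $(u^Tx)^2$. For a known $\sigma_0>0$, the set of variance functions is $\mathcal V=\sigma_0^2+\mathcal C$.

**(ii)** Let $Q$ be the distribution with mass $1-\kappa$ at $0$ and density $\kappa q$ elsewhere, where $0<\kappa<1$. The probability density $q$ is even, locally Lipschitz and nonincreasing on $[0,\infty)$, and
$$
\frac{|q'(y)|}{q(y)}\le \frac{C}{1+|y|}\ \text{ a.e.},\qquad \inf_y\,(1+|y|)^{1+\gamma}q(y)>0\ \text{ for every }\gamma>0 .
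$$
The log-Pareto-tailed normal (LPTN) density recommended by Desgagné and Gagnon (2019) is an example.

**(iii)** Given $\beta\in\mathbb R^d$ and $v\in\mathcal V$,
$$
Y_i=x_i^T\beta+v(x_i)^{1/2}Z_i+U_i,\qquad i=1,\dots,n,
$$
where the $Z_i\sim\mathcal N(0,1)$ and $U_i\sim Q$ are all independent. Thus $Y_i$ has density $f_{v(x_i)}(y-x_i^T\beta)$, where $f_s=Q*\varphi_s$ and $\varphi_s$ is the centred normal density with variance $s$.

**(iv)** The prior $\pi(\beta,v)$ is a positive, continuous probability density on $\mathbb R^d\times\mathcal V$.

The likelihood is bounded, so the posterior is proper. The *smallest cone* allowed in (i) consists of the functions $c+x^T\Sigma x$ with $c\ge0$ and $\Sigma$ positive semidefinite. It corresponds to giving observation $i$ its own coefficient vector, drawn from $\mathcal N(\beta,\Sigma)$. The *largest cone* consists of all nonnegative functions in $\mathcal W$.

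### 2.2 Resolution of conflicts

Split the indices into nonoutliers $\mathcal N$ and outliers $\mathcal O$. Write $\mathbf y_n$ for the full sample, $\mathbf y_{\mathcal N}$ for the nonoutliers, and $m(\cdot)$ for marginal densities.

**Theorem 1.** *Fix $\mathbf y_{\mathcal N}$, and let $|y_i|\to\infty$ for $i\in\mathcal O$, with fixed signs and at arbitrary rates. Assume that*

*(i) $\displaystyle\min_{u\ne0}\#\{i\in\mathcal N:x_i^Tu\ne0\}>\max_u\#\{i\in\mathcal O:y_ix_i^Tu>0\}$;*

*(ii) no nonzero $w\in\mathcal C$ vanishes at every $x_i$, $i\in\mathcal N$.*

*Then $m(\mathbf y_n)/\prod_{i\in\mathcal O}\kappa q(y_i)\to m(\mathbf y_{\mathcal N})$, and $\pi(\beta,v\mid\mathbf y_n)\to\pi(\beta,v\mid\mathbf y_{\mathcal N})$ in $L_1$.*

For the smallest cone, (ii) follows from (i). When $d=1$ and no $x_i$ is zero, (i) is the condition $k>\max(m,p)$ of Desgagné and Gagnon (2019): the $k$ nonoutliers outnumber both the $m$ negative and the $p$ positive slope outliers.

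### 2.3 Coverage

We now stop assuming that the model is true. A distribution is *symmetric unimodal* if it is a mixture of a point mass at $0$ and an even density that is nonincreasing on $(0,\infty)$.

Fix $K\ge1$ and a sequence $\delta_n\to0$. Let $\mathcal P_n$ be the class of all designs and laws of the following form. We have $y_i=x_i^T\beta_0+\epsilon_i$ with $|\beta_0|\le K$, and the partition $(\mathcal N,\mathcal O)$ is nonrandom. The errors in $\mathcal N$ are independent and symmetric unimodal, with possibly different distributions. The errors in $\mathcal O$ may depend on each other and on those in $\mathcal N$ in any way. Three conditions hold.

**(C1)** For every $w\in\mathcal W$ with $\|w\|=1$,
$$\sum_{i\in\mathcal N}\mathbb 1\{|w(x_i)|\ge 1/K\}\,\mathbb P(1/K\le|\epsilon_i|\le K)\ge n/K .$$

**(C2)** There is a number $\ell$ such that, almost surely, $\max_u\#\{i\in\mathcal O:\epsilon_ix_i^Tu>0\}\le\ell$, and for every unit vector $u$,
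$$\sum_{i\in\mathcal N}\mathbb 1\{|x_i^Tu|\ge1/K\}\,\mathbb P(|\epsilon_i|\le K)\ge\ell+n/K .$$

**(C3)** Almost surely, $\sum_{i\in\mathcal O}(1+|\epsilon_i|)^{-1}\le\delta_n\sqrt n$.

Let $A$ be an $r\times d$ matrix of rank $r$, and let $0<\alpha<1$. Let $\mathcal I_n$ be the ellipsoid of posterior probability $1-\alpha$ for $A\beta$ whose centre and shape are the posterior mean and covariance. When $r=1$, $\mathcal I_n$ may instead be the equal-tailed interval.

**Theorem 2.** *Consider the model of Section 2.1. Then*

*(a) $\displaystyle\liminf_{n\to\infty}\ \inf_{\mathcal P_n}\ \mathbb P(A\beta_0\in\mathcal I_n)\ge1-\alpha$;*

*(b) there is a constant $B$ such that $\displaystyle\inf_{\mathcal P_n}\ \mathbb P(\operatorname{diam}\mathcal I_n\le B/\sqrt n)\to1$.*

Condition (C1) asks that a small fraction of the errors be of moderate size, at design points that determine a quadratic function. The other errors in $\mathcal N$, which may be the great majority, can have any scales and any tails. The true variances need not be quadratic in $x_i$, functions of $x_i$, or finite.

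Condition (C2) is the majority condition of Theorem 1 with a margin. Condition (C3) allows $o(\sqrt n)$ outliers anywhere, together with order $n$ outliers at distance much larger than $\sqrt n$. These need not be symmetric.

Since the result is uniform, it extends by conditioning to random designs and to errors with dependent random scales. It is enough that the conditional law belongs to $\mathcal P_n$ with probability tending to one.

### 2.4 Necessity of the random coefficients

Let $\mathcal X$ be finite with $0\notin\mathcal X$, and let the $x_i$ be drawn independently with probabilities $\nu_x>0$. Consider any model in which $Y_i$ has density $f_\lambda(y-x_i^T\beta\mid x_i)$. Here each $f_\lambda(\cdot\mid x)$ is even and positive, and $\lambda$ ranges over a subset of $\mathbb R^D$. The prior is a positive, continuous probability density.

We call the model *regular* at an interior point $\lambda_0$ if the following hold, with $\vartheta=(\beta,\lambda)$ and $\vartheta_0=(0,\lambda_0)$.

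**(R1)** Near $\vartheta_0$, the log-density is Lipschitz in $\vartheta$, uniformly in $(x,y)$.

**(R2)** For $y$ outside a finite set $F$, $f_\lambda(y\mid x)$ is twice continuously differentiable in $(y,\lambda)$ near $(y,\lambda_0)$, and $\partial_yf_{\lambda_0}(y\mid x)<0$ if $y>0$.

**(R3)** The Fisher information at $\vartheta_0$ is nonsingular. The law of $(x,Y)$ under $\vartheta$ tends weakly to its law under $\vartheta_0$ only if $\vartheta\to\vartheta_0$.

We call the model *valid* if, for all symmetric unimodal error densities $(g_x)_{x\in\mathcal X}$ and all $a\neq0$, the equal-tailed interval for $a^T\beta$ has lower limiting coverage at least $1-\alpha$ at $\beta_0=0$. The model of Section 2.1 is valid, by Theorem 2.

**Theorem 3.** *(a) Suppose that a model is valid, and regular at $\lambda_0$ with $F=\emptyset$. Then for every $u\in\mathbb R^d$ there is $c_u\in\mathbb R^D$ such that*
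$$(u^Tx)^2\,\partial_y^2f_{\lambda_0}(y\mid x)=c_u^T\,\partial_\lambda f_{\lambda_0}(y\mid x)\qquad\text{for all }x,y. \tag{1}$$
*In particular, $D$ is at least the dimension of the space of quadratic forms on $\mathcal X$.*

*(b) Let $d=1$, and let the error be $\sigma|x|^\theta$ times a variable with a fixed density $f$, where $\theta$ is known and $zf(z)$ is slowly varying. If this model is regular at some $\sigma$, then it is not valid.*

Equation (1) says that, to first order, the model contains the effect of adding a normal random coefficient in any direction $u$. The lower bound on $D$ is $d(d+1)/2$ for a rich design. The model of Section 2.1 attains it when there is an intercept, and exceeds it by at most one otherwise.

Result (b) covers the regular log-regularly varying models, including the LPTN model, for every $\theta$.

## 3 Tests, ANOVA and Finite Population Ratios

Rejecting the hypothesis $A\beta=a_0$ when $a_0\notin\mathcal I_n$ gives Bayesian $t$-tests and ANOVA. By Theorem 2, their asymptotic size over $\mathcal P_n$ is at most $\alpha$. When the design has finitely many cells, more can be said.

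**Theorem 4.** *Let $\mathcal X$ be finite and let $\mathcal C$ be the largest cone. Consider a sequence of laws in $\mathcal P_n$ in which cell $x$ contains $n\nu_x+o(n)$ nonoutliers, with $\nu_x>0$. Suppose that their errors have a fixed bounded density $g_x$.*

*(a) There is $\bar\sigma>0$, depending on $Q$ and on the $\nu_x$ and $g_x$, such that $\mathbb P(A\beta_0\in\mathcal I_n)\to1-\alpha$ whenever $\sigma_0<\bar\sigma$.*

*(b) Suppose that $g_x=\varphi_{v_0(x)}$ for some $v_0\in\mathcal V$, and let $\eta>0$. If $\kappa$ is small enough, then with probability tending to one,*
$$n\operatorname{Cov}(\beta\mid\mathbf y_n)\preceq(1+\eta)\Big(\sum_x\nu_x\,xx^T/v_0(x)\Big)^{-1}.$$

Result (a) covers the Behrens–Fisher problem and factorial models, saturated or not, with a different error density in each cell. In (b), the benchmark is least squares computed with the outliers removed and the optimal weights known.

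For ratio estimation, take $x_i>0$ and the working scale $x_i^{1/2}$. In the original units, the normal term then has variance $s_1x_i+s_2x_i^2$, with $s_1$ and $s_2$ unknown. The change to the usual variance function of the ratio model is the single parameter $s_2$.

**Corollary 1.** *Consider a population of $N$ units with $y_j=\beta_0x_j+\epsilon_j$, where the $x_j$ lie in a fixed compact subset of $(0,\infty)$. Let the errors be independent and symmetric unimodal, with uniformly bounded variances. Take a fixed sample of size $n=o(N)$, some of whose recorded responses may be replaced by outliers. If the standardised recorded data have a law in $\mathcal P_n$, then the equal-tailed interval for $\beta$ covers $\sum_{j=1}^Ny_j/\sum_{j=1}^Nx_j$ with lower limiting probability at least $1-\alpha$.*

## 4 Conclusion

We have shown that an ordinary posterior can reject outliers and give asymptotically valid credible sets under unknown heteroscedasticity. Super heavy tails keep it near the true coefficients, even when most errors are very large. The random coefficients keep it from being too narrow, and smooth regular models with bounded scores cannot do without them.

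The coverage results are asymptotic, for a fixed dimension, and they require symmetric unimodal nonoutlying errors. Outside the setting of Theorem 4, coverage may exceed the nominal level. The model is not scale equivariant, because $Q$ and $\sigma_0$ are fixed. We have not studied its small-sample performance.

## 5 Supplementary Material

The positive constants $c$ and $C$ may change from line to line. They never depend on $n$ or, in Section 5.3, on the member of $\mathcal P_n$.

We use two classical facts (Dharmadhikari and Joag-Dev, 1988). First, a convolution of symmetric unimodal distributions is symmetric unimodal. Second, a symmetric unimodal variable has the law of $\xi V$, where $\xi\ge0$ and $V$ is independent of $\xi$ and uniform on $[-1,1]$.

### 5.1 Three lemmas

Define
$$R(y;t,s)=\frac{f_s(y-t)}{\kappa q(y)},\qquad L=\log R,\qquad \psi_s=-\frac{f_s'}{f_s}.$$
The heat equation $\partial_sf_s=f_s''/2$ gives
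$$\partial_sL(y;0,s)=\tfrac12\{\psi_s(y)^2-\psi_s'(y)\}. \tag{2}$$

**Lemma 1.** *Let $s\ge\sigma_0^2$, $T=1+|t|+\sqrt s$ and $0<\gamma\le1$. The constants below may depend on $K$ and $\gamma$.*

*(a) $f_s(y)\le C/(1+|y|+\sqrt s)$. Hence $R(y;t,s)\le C/T$ for $|y|\le K$.*

*(b) $R(y;t,s)\le CT^\gamma(1+|t|\,\mathbb 1\{ty>0\})$ for all $y$.*

*(c) $\mathbb E\,R(\epsilon;t,s)\le CT^\gamma$ for every symmetric unimodal $\epsilon$.*

*(d) On compact subsets of $\{(t,s):s>0\}$, $L$ and each of its partial derivatives in $(t,s)$ are bounded by a multiple of $(1+|y|)^{-1}$.*

*Proof.* Result (a) follows from $f_s\le(2\pi s)^{-1/2}$ and $|y|f_s(y)\le1/2$. The second bound holds by unimodality.

For (b) and (c), first let $|y|\ge2T$, so that $|y-t|\ge|y|/2$. Splitting the convolution according to whether $|U|\ge|y-t|/2$ gives
$$f_s(y-t)\le q(y/4)+\varphi_s(y/4)\le Cq(y)+CT/y^2 .$$
Since $1/q(y)\le C|y|^{1+\gamma}$, we obtain $R\le C+CT|y|^{\gamma-1}\le CT^\gamma$.

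Now let $|y|<2T$. Then
$$R\le CT^\gamma(1+|y|)f_s(y-t). \tag{3}$$
We have $|y|\le|y-t|$ when $ty\le0$, and $1+|y|\le(1+|t|)(1+|y-t|)$ always. With (a), this proves (b). For (c), use $R\le C$ on $|y|\le1$. On $1<|y|<2T$, the density of $\epsilon$ is at most $1/(2|y|)$, so (3) contributes at most $CT^\gamma\int f_s=CT^\gamma$.

For (d), write
$$R-1=\int\varphi_s(z-t)\Big\{\frac{q(y-z)}{q(y)}-1\Big\}dz+\frac{1-\kappa}{\kappa}\,\frac{\varphi_s(y-t)}{q(y)} .$$
The term in braces is at most $C(1+|z|)^3/(1+|y|)$ in absolute value. For $|z|\le|y|/2$, this follows from the bound on $q'/q$. Otherwise it follows from $q(0)/q(y)\le C(1+|y|)^2$. All derivatives in $(t,s)$ fall on the normal kernels, so $R-1$ and its derivatives are $O((1+|y|)^{-1})$. Being positive, continuous and uniformly convergent to $1$, $R$ is bounded away from zero. The same bounds therefore hold for $L$. ∎

The next lemma is a quantitative form of the inequality of Anderson (1955).

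**Lemma 2.** *Let $(t,s)$ range over a compact subset of $\{s>0\}$, and let $a_0>0$. There is $c>0$ such that, for every symmetric unimodal $\epsilon=\xi V$,*
$$\mathbb E\{L(\epsilon;0,s)-L(\epsilon;t,s)\}\ge c\,t^2\,\mathbb P(\xi\le a_0).$$

*Proof.* The function $\psi_s$ is odd. Since $q*\varphi_s$ is unimodal, $\psi_s(y)\ge(1-\kappa)(y/s)e^{-y^2/(2s)}$ for $y\ge0$. By symmetry we may take $t\ge0$. Given $\xi=a>0$, the left-hand side vanishes at $t=0$, and its derivative in $t$ is
$$\frac1{2a}\int_{|t-a|}^{t+a}\psi_s(y)\,dy .$$
This is nonnegative. If $a\le a_0$, then $\psi_s(y)\ge cy$ on the range of integration, so the derivative is at least $ct$. For $a=0$, the derivative is $\psi_s(t)\ge ct$. Integrating in $t$ and averaging over $\xi$ completes the proof. ∎

The last lemma adapts the argument of Kim and Pollard (1990, Lemma 2.6) so that it is uniform in the drift.

**Lemma 3.** *Let $\mathcal V_0$ be a compact metric space, and let $W_n\to W$ in distribution in $C(\mathcal V_0)$. Suppose that $W$ is centred Gaussian, with $\operatorname{Var}\{W(v)-W(v')\}>0$ for $v\ne v'$. Let $\mu_n$ be any nonrandom continuous functions, and let $\eta_n\to0$. Then the set on which $\mu_n+W_n$ is within $\eta_n$ of its maximum has diameter tending to zero in probability.*

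*Proof.* Fix $v_1\ne v_2$, and let $Z$ be the standardised version of $W(v_1)-W(v_2)$. Write $W(v)=W'(v)+k(v)Z$ with $W'$ independent of $Z$. The function $k$ is continuous and $k(v_1)>k(v_2)$. Choose closed neighbourhoods $B_1$ of $v_1$ and $B_2$ of $v_2$ such that $k_0=\min_{B_1}k-\max_{B_2}k>0$. Put
$$F_n(W)=\max_{B_1}(\mu_n+W)-\max_{B_2}(\mu_n+W).$$
Given $W'$, this increases in $Z$ with slope at least $k_0$. Hence $\mathbb P(|F_n(W)|\le\eta)\le\eta/k_0$ for all $n$ and $\eta>0$.

Each $F_n$ is $2$-Lipschitz for the supremum norm. By Skorokhod's representation, $\mathbb P(|F_n(W_n)|\le\eta_n)\to0$. The set in the statement therefore meets both $B_1$ and $B_2$ with vanishing probability. For each $\eta>0$, the pairs at distance at least $\eta$ form a compact set, which is covered by finitely many such products $B_1\times B_2$. ∎

### 5.2 Proof of Theorem 1

Let $\ell$ be the maximum in assumption (i). Put
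$$T_i=1+|x_i^T\beta|+v(x_i)^{1/2},\qquad \rho=2+|\beta|+\|v\|^{1/2}.$$
By (i), the $(\ell+1)$th largest of the values $|x_i^Tu|$, $i\in\mathcal N$, is positive on the unit sphere, and so is bounded below there. Thus $\prod_{\mathcal N}T_i\ge c(1+|\beta|)^{\ell+1}$. By (ii) and compactness, $\prod_{\mathcal N}T_i\ge c(1+\|v\|^{1/2})$.

A geometric mean of these bounds, with weight $1/(2\ell+2)$ on the second, gives
$$\prod_{\mathcal N}T_i\ge c\,(1+|\beta|)^\ell\rho^{1/(2\ell+2)} .$$
By Lemma 1(a) and (b),
$$\prod_{i\in\mathcal N}f_{v(x_i)}(y_i-x_i^T\beta)\prod_{i\in\mathcal O}R(y_i;x_i^T\beta,v(x_i))\le C\rho^{\,n\gamma-1/(2\ell+2)} .$$
This is bounded when $\gamma$ is small. By Lemma 1(d), the second product tends to $1$ pointwise. Dominated convergence with respect to the prior proves both assertions. ∎

### 5.3 Proof of Theorem 2

It suffices to take an arbitrary sequence of members of $\mathcal P_n$ and to prove the conclusions along some subsequence of any given subsequence. Put $b=\beta-\beta_0$ and
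$$S_n(b,v)=\sum_{i\in\mathcal N}L(\epsilon_i;x_i^Tb,v(x_i)).$$
Let $S_n^{\rm o}$ be the same sum over $\mathcal O$. The posterior is proportional to $\pi(\beta_0+b,v)\exp(S_n+S_n^{\rm o})$.

**Step 1: reduction to a compact set.** Let $E_n$ be the event that, for all unit $u$ and all $w\in\mathcal W$ with $\|w\|=1$,
$$\#\{i\in\mathcal N:|x_i^Tu|\ge1/K,\ |\epsilon_i|\le K\}\ge\ell+n/(2K),$$
$$\#\{i\in\mathcal N:|w(x_i)|\ge1/K,\ |\epsilon_i|\le K\}\ge n/(2K).$$
The sets $\{i:|x_i^Tu|\ge1/K\}$ and $\{i:|w(x_i)|\ge1/K\}$ are cut out by pairs of half-spaces in a fixed dimension. There are therefore at most $Cn^C$ of them. By (C1), (C2) and Hoeffding's inequality, $\mathbb P(E_n)\to1$.

Define
$$T_i=1+|x_i^Tb|+v(x_i)^{1/2},\qquad\rho=2+|b|+\|v\|^{1/2},\qquad \Lambda=\prod_{i\in\mathcal N,\ |\epsilon_i|\le K}T_i .$$
On $E_n$, we have both $\Lambda\ge c^n(1+|b|)^{\ell+n/(2K)}$ and $\Lambda\ge c^n(1+\|v\|^{1/2})^{n/(2K)}$. Take the geometric mean with weight $1/(4K)$ on the second bound. Since $\ell+n/(2K)\le n$, we get
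$$\Lambda\ge c^n(1+|b|)^\ell\rho^{3\gamma n},\qquad\text{where }\gamma=1/(24K^2). \tag{4}$$

Lemma 1(b) and (C2) give $e^{S_n^{\rm o}}\le(C\rho^\gamma)^{|\mathcal O|}(1+|b|)^\ell$. Independence and Lemma 1(a) and (c) give $\mathbb E(\Lambda e^{S_n})\le(C\rho^\gamma)^{|\mathcal N|}$. Therefore
$$\mathbb E\big(\mathbb 1_{E_n}e^{S_n+S_n^{\rm o}}\big)\le C^n\rho^{-2\gamma n}.$$
By Lemma 1(d), $|S_n+S_n^{\rm o}|\le Cn$ on a fixed neighbourhood of $(0,\sigma_0^2)$. The normalising constant of the posterior is thus at least $ce^{-Cn}$. By Fubini's theorem and Markov's inequality, there is a constant $\rho_0$ such that
$$n\,\mathbb E\big(\rho^2\,\mathbb 1\{\rho>\rho_0\}\mid\mathbf y_n\big)\to0\quad\text{in probability}, \tag{5}$$
where the expectation is under the posterior.

When $b=0$, Lemma 1(a) and (b) and (4) give the pathwise bound $e^{S_n(0,v)}\le C^n\rho^{-2\gamma n}$ on $E_n$. Enlarging $\rho_0$, we may therefore assume that on $E_n$ every maximiser of $S_n(0,\cdot)$ over $\mathcal V$ has $\rho<\rho_0$.

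Put $\mathcal V_0=\{v\in\mathcal V:\|v\|\le\rho_0^2\}$ and $\Theta=\{|b|\le\rho_0\}\times\mathcal V_0$. Let $\hat v$ be a measurable maximiser of $S_n(0,\cdot)$ over $\mathcal V_0$. Since $L(y;0,s)$ is even in $y$, we can choose $\hat v$ as a function of $(|\epsilon_i|)_{i\in\mathcal N}$.

**Step 2: bounds on $\Theta$.** Put $G_n=n^{-1/2}(S_n-\mathbb ES_n)$. By Lemma 1(d), each partial derivative of $G_n$ has a bounded second moment, uniformly in $n$ and over a convex neighbourhood of $\Theta$. The Sobolev embedding theorem then gives
$$\|G_n\|_{C^2(\Theta)}=O_P(1). \tag{6}$$
By Lemma 1(d) and (C3),
$$\|S_n^{\rm o}\|_{C^1(\Theta)}\le C_1\delta_n\sqrt n . \tag{7}$$

Write $\epsilon_i=\xi_iV_i$ in distribution. Then $\mathbb P(|\epsilon_i|\le K)\le\mathbb P(\xi_i\le2K^2)+1/(2K)$. So (C2) and Lemma 2 yield
$$\mathbb ES_n(b,v)-\mathbb ES_n(0,v)\le-cn|b|^2\qquad\text{on }\Theta. \tag{8}$$

With sums over $\mathcal N$, define
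$$\Delta_n(v)=\frac1{\sqrt n}\sum x_i\psi_{v(x_i)}(\epsilon_i),$$
$$H_n(v)=\frac1n\sum x_ix_i^T\psi'_{v(x_i)}(\epsilon_i),\qquad J_n(v)=\frac1n\sum x_ix_i^T\psi_{v(x_i)}(\epsilon_i)^2 .$$
By symmetry, $\Delta_n(v)=\nabla_bG_n(0,v)$. Hence $\Delta_n$ and its Lipschitz constant on $\mathcal V_0$ are $O_P(1)$. The functions $H_n$ and $J_n$ are bounded and Lipschitz, with nonrandom constants.

Letting $b\to0$ in (8) shows that $\mathbb EH_n(v)\succeq2cI$. By (6), with probability tending to one, $cI\preceq H_n(v)\preceq CI$ on all of $\mathcal V_0$.

**Step 3: the absolute errors select the variance function.** By (6), $W_n=G_n(0,\cdot)$ is tight in $C(\mathcal V_0)$. Along a subsequence its covariance functions converge, and by Lindeberg's theorem it converges to a centred Gaussian process $W$.

We check the variance condition of Lemma 3. Fix $v\ne v'$. By (C1), at least $n/(2K)$ indices in $\mathcal N$ satisfy both
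$$|v(x_i)-v'(x_i)|\ge\|v-v'\|/K\quad\text{and}\quad\mathbb P(1/K\le|\epsilon_i|\le K)\ge1/(2K).$$
By unimodality, each such $\epsilon_i$ has density at least $1/(4K^2)$ on $(0,1/K)$. With $s=v(x_i)$ and $s'=v'(x_i)$, it follows that
$$\operatorname{Var}\log\frac{f_s(\epsilon_i)}{f_{s'}(\epsilon_i)}\ge\frac1{4K^2}\min_{a\in\mathbb R}\int_0^{1/K}\Big\{\log\frac{f_s(y)}{f_{s'}(y)}-a\Big\}^2dy .$$
The right-hand side is continuous in $(s,s')$. It is positive for $s\ne s'$, because $f_s$ and $f_{s'}$ are distinct real analytic probability densities. By compactness it is bounded below over these indices, so $\operatorname{Var}\{W(v)-W(v')\}>0$.

Apply Lemma 3 with $\mu_n=n^{-1/2}\mathbb ES_n(0,\cdot)$ and $\eta_n=2C_1\delta_n+n^{-1/4}$. It shows that
$$\mathcal M_n=\{v\in\mathcal V_0:S_n(0,v)\ge S_n(0,\hat v)-\eta_n\sqrt n\}$$
has diameter $o_P(1)$.

Let $\omega_n$ be the probability measure on $\mathcal V_0$ with density proportional to $\pi(\beta_0,v)\exp\{(S_n+S_n^{\rm o})(0,v)\}$. The cone $\mathcal C$ spans $\mathcal W$. Thus, on $E_n$, the set $\hat v+\{w\in\mathcal C:\|w\|\le1/n\}$ lies in $\mathcal V_0$ and has volume $cn^{-\dim\mathcal W}$. On this set $S_n(0,\cdot)\ge S_n(0,\hat v)-C$. Using (7), we obtain on $E_n$
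$$\omega_n(\mathcal V_0\setminus\mathcal M_n)\le Cn^{\dim\mathcal W}e^{-n^{1/4}} . \tag{9}$$

**Step 4: normal approximation.** Write $\hat\Delta$, $\hat H$ and $\hat J$ for the values at $\hat v$. Given $(b,v)\in\Theta$, the posterior density of $h=\sqrt n\,b$ is proportional to
$$p_n(h)=\int\frac{\pi(\beta_0+h/\sqrt n,v)}{\pi(\beta_0,v)}\,e^{(S_n+S_n^{\rm o})(h/\sqrt n,v)-(S_n+S_n^{\rm o})(0,v)}\,\omega_n(dv)$$
for $|h|\le\rho_0\sqrt n$. Set $p_n(h)=0$ otherwise. By (6), (7) and (8),
$$p_n(h)\le C\exp\{-c|h|^2+O_P(1)|h|\}.$$

For bounded $h$, the prior ratio tends to $1$ uniformly. By Taylor's theorem and (7), the exponent equals $h^T\Delta_n(v)-\frac12h^TH_n(v)h+o(1)$, uniformly in $v$. On $\mathcal M_n$, we have $\Delta_n(v)=\hat\Delta+o_P(1)$ and $H_n(v)=\hat H+o_P(1)$ uniformly, by Steps 2 and 3. With (9) and the bound on $p_n$, this gives
$$\int(1+|h|^2)\,\big|p_n(h)-e^{h^T\hat\Delta-h^T\hat Hh/2}\big|\,dh\to0\quad\text{in probability}.$$
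Together with (5), it follows that the posterior of $h$ differs from $\mathcal N(\hat H^{-1}\hat\Delta,\hat H^{-1})$ by $o_P(1)$, in total variation and in its first two moments. Since $\hat H\succeq cI$ with probability tending to one, this proves (b).

**Step 5: calibration.** On $E_n$, $\hat v$ maximises $S_n(0,\cdot)$ over all of $\mathcal V$. For any $u$, the function $\hat v+\tau(u^Tx)^2$ belongs to $\mathcal V$ for every $\tau\ge0$. By (2), the derivative of $S_n$ along this ray at $\tau=0$ is $\frac n2u^T(\hat J-\hat H)u$. Hence
$$\hat J\preceq\hat H\ \text{ on }E_n,\quad\text{with equality if }\hat v\text{ is interior to }\mathcal V. \tag{10}$$

As in Efron (1969), condition on $(|\epsilon_i|)_{i\in\mathcal N}$. Then $\hat v$, $\hat H$ and $\hat J$ are fixed. The vector $\hat\Delta$ is a sum of independent symmetric terms of size $O(n^{-1/2})$, with covariance $\hat J$. Its conditional characteristic function is therefore $\exp(-t^T\hat Jt/2)+o(1)$. Along a further subsequence,
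$$(\hat H,\hat J,\hat\Delta)\to(H,J,J^{1/2}Z)\quad\text{in distribution},$$
where $Z$ is standard normal and independent of $(H,J)$, $H\succeq cI$ and $J\preceq H$.

By Step 4, the squared radius of the credible ellipsoid tends to the $1-\alpha$ quantile $\chi$ of the $\chi^2_r$ distribution. The squared Mahalanobis distance from $A\beta_0$ to its centre converges in distribution to
$$\zeta=\big|(AH^{-1}A^T)^{-1/2}AH^{-1}J^{1/2}Z\big|^2 .$$
Now $AH^{-1}JH^{-1}A^T\preceq AH^{-1}A^T$. So, given $(H,J)$, $\zeta$ is a combination of $r$ independent $\chi_1^2$ variables with weights in $[0,1]$. The lower limit of the coverage is thus at least $\mathbb P(\zeta<\chi)\ge1-\alpha$. If $J=H$ almost surely, the coverage tends to $1-\alpha$.

For $r=1$, the endpoints of the equal-tailed interval differ from those of the ellipsoid by $o_P(n^{-1/2})$, so the same conclusions hold. This proves (a). ∎

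*Proof of Corollary 1.* The population ratio is $\beta_0+O_P(N^{-1/2})=\beta_0+o_P(n^{-1/2})$. Putting it in place of $\beta_0$ does not change the limit $\zeta$. ∎

### 5.4 Proof of Theorem 3

We use the following consequence of Kleijn and van der Vaart (2012, Lemma 2.1 and Theorems 2.1 and 3.1). Let the observations be independent with law $P$, and let the model have densities $p_\vartheta$. Let the prior be proper, with a density that is positive and continuous near $\vartheta_0$. Assume that:

1. $\log p_\vartheta$ is uniformly Lipschitz near $\vartheta_0$. It is almost surely differentiable at $\vartheta_0$, with gradient $\dot l$, and $J=P\dot l\dot l^T$ is invertible.
2. $P\log(p_{\vartheta_0}/p_\vartheta)=\frac12(\vartheta-\vartheta_0)^TH(\vartheta-\vartheta_0)+o(|\vartheta-\vartheta_0|^2)$, with $H$ positive definite.
3. For each $\eta>0$ there are tests $\phi_n$ such that $P^n\phi_n\to0$ and $\sup_{|\vartheta-\vartheta_0|\ge\eta}P^n\{(1-\phi_n)\prod_i p_\vartheta/p_{\vartheta_0}\}\to0$.

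Then the posterior of $\sqrt n(\vartheta-\vartheta_0)$ differs from $\mathcal N(H^{-1}n^{-1/2}\sum_i\dot l,\,H^{-1})$ by $o_P(1)$ in total variation.

Consider a valid model that is regular at $\lambda_0$. Write $f_x=f_{\lambda_0}(\cdot\mid x)$, and enlarge $F$ so that it is symmetric. Let $h_x$ be smooth even functions, compactly supported in the complement of $F\cup\{0\}$, such that
$$\int h_x=0\ \text{ for all }x,\qquad\sum_x\nu_x\int h_x\,\partial_\lambda\log f_{\lambda_0}(\cdot\mid x)=0. \tag{11}$$
For small $|\tau|$, (R2) shows that $g_x=f_x+\tau h_x$ is a symmetric unimodal density. Let $P$ be the corresponding law, with $\beta_0=0$.

Condition 1 follows from (R1)–(R3). When $\tau=0$, condition 2 holds with $H$ equal to the Fisher information. This follows from dominated convergence applied to $z-1-\log z$, where $z=p_\vartheta/p_{\vartheta_0}$. The perturbation adds $\tau$ times a $C^2$ function of $\vartheta$, whose gradient at $\vartheta_0$ vanishes by parity and (11). So condition 2 holds for small $|\tau|$. Moreover, $P\log(p_{\vartheta_0}/p_\vartheta)\ge c|\vartheta-\vartheta_0|^2$ on a ball of radius $\eta_0$ that does not depend on $\tau$.

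For condition 3 on the set $\eta\le|\vartheta-\vartheta_0|\le\eta_0$, reject when the supremum of the log-likelihood ratio over this set exceeds $-c\eta^2n/2$. The uniform law of large numbers gives what is required. Outside the ball, (R3) and Hoeffding's inequality give tests whose two error probabilities under the model are at most $Ce^{-c'n}$. For small $|\tau|$ we have $g_x\le e^{c'/2}f_x$, so both quantities in condition 3 are at most $Ce^{-c'n/2}$. The maximum of the two tests satisfies condition 3.

By parity, $H$ is block diagonal in $(\beta,\lambda)$. The $\beta$-blocks of $J$ and $H$ agree when $\tau=0$. Differentiating the perturbation gives
$$J_{\beta\beta}-H_{\beta\beta}=\tau B(h),\qquad B(h)=\sum_x\nu_x\,xx^T\int h_x\frac{f_x''}{f_x}.$$
Suppose that $u^TB(h)u\ne0$ for some $u$. Choose the sign of $\tau$ so that $u^TJ_{\beta\beta}u>u^TH_{\beta\beta}u$, and put $a=H_{\beta\beta}u$. The limiting posterior variance of $\sqrt n\,a^T\beta$ is $u^TH_{\beta\beta}u$, while its centre has limiting variance $u^TJ_{\beta\beta}u$. The limiting coverage is then below $1-\alpha$, which contradicts validity.

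The linear functional $h\mapsto u^TB(h)u$ therefore vanishes wherever the finitely many functionals in (11) do, and so it is a linear combination of them. Hence there are $c_u$ and $e_u(x)$ such that
$$(u^Tx)^2f_x''(y)=e_u(x)f_x(y)+c_u^T\partial_\lambda f_{\lambda_0}(y\mid x),\qquad y\notin F\cup\{0\}. \tag{12}$$

*Result (a).* If $F=\emptyset$, then (12) holds for all $y$ by continuity. By (R1), $|f_x'|\le Cf_x$, which tends to zero at infinity, and $\int\partial_\lambda f_{\lambda_0}=0$. Integrating (12) gives $e_u(x)=0$, which is (1).

By linearity, $w(x)f_x''(y)$ lies in the span of the $D$ functions $\partial_{\lambda_j}f_{\lambda_0}$ for every quadratic form $w$. No $f_x''$ vanishes identically, so the bound on $D$ follows.

*Result (b).* At a fixed $x$, (12) reads $f''=c_0f+c_1(zf)'$ for large $z$. Since $f'$ and $zf$ tend to zero, integration over $(z,\infty)$ gives
$$-\frac{f'(z)}{zf(z)}=c_0\,\frac{\int_z^\infty f}{zf(z)}-c_1 .$$
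The left-hand side tends to zero, by (R1). The ratio on the right equals
$$\int_1^\infty\frac{tzf(tz)}{zf(z)}\,\frac{dt}t ,$$
which tends to infinity by slow variation and Fatou's lemma. Therefore $c_0=0$, then $c_1=0$, and finally $f'=0$ for large $z$. This contradicts (R2). ∎

### 5.5 Proof of Theorem 4

Define $M_x(s)=\int g_x(y)L(y;0,s)\,dy$ for $s>0$, and put $M_x(0)=0$. By Lemma 1(d), $M_x$ is smooth on $(0,\infty)$. By Lemma 1(a) and (b), for $s\ge1$,
$$L(y;0,s)\le C+(\gamma-\mathbb 1\{|y|\le K\})\log(1+\sqrt s).$$
Taking $\gamma$ small shows that $M_x(s)\to-\infty$ as $s\to\infty$.

Since $\log q$ is Lipschitz, for $s\le1$ we have
$$R(y;0,s)=e^{O(\sqrt s)}+\frac{1-\kappa}{\kappa}\,\frac{\varphi_s(y)}{q(y)},$$
uniformly in $y$. This is at most $C+C/|y|$, and it tends to $1$ as $s\to0$ for $y\ne0$. As $g_x$ is bounded, dominated convergence shows that $M_x$ is continuous at $0$.

We also have $R\ge c/\sqrt s$ on $|y|\le\sqrt s$, and by unimodality this set has probability at least $c\sqrt s$. For small $s$, therefore,
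$$M_x(s)\ge c\sqrt s\,\log(c/\sqrt s)-C\sqrt s . \tag{13}$$

Put $M(v)=\sum_x\nu_xM_x(v(x))$. By (6), $S_n(0,\cdot)/n\to M$ in probability, uniformly on $\mathcal V_0$. We may take $\mathcal V_0$ large enough to contain the maximisers of $M$ over $\mathcal V$. The distance from $\hat v$ to this set of maximisers then tends to zero in probability.

*Result (a).* On $\{v\in\mathcal W:v\ge0\}$, the maximisers of $M$ form a nonempty compact set. None of them vanishes at any $x$. Indeed, replacing $v$ by $v+s$ would gain the amount in (13) in such a cell, and lose only $O(s)$ in the cells where $v>0$.

Let $\bar\sigma^2>0$ be the smallest value taken by any of these maximisers. For the largest cone, $\mathcal V=\{v\in\mathcal W:v\ge\sigma_0^2\}$. If $\sigma_0<\bar\sigma$, then $\hat v$ is interior to $\mathcal V$ with probability tending to one. By (10), $J=H$ in Step 5, so the coverage tends to $1-\alpha$.

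*Result (b).* Let $v_\kappa$ maximise $M$ over $\mathcal V$. Since $f_s\ge(1-\kappa)\varphi_s$, comparison with $v_0$ gives
$$\sum_x\nu_x\,\mathrm{KL}\big(\varphi_{v_0(x)},f_{v_\kappa(x)}\big)\le-\log(1-\kappa).$$
By Pinsker's inequality and $\|f_s-\varphi_s\|_1\le2\kappa$, we get $v_\kappa\to v_0$ as $\kappa\to0$, for any choice of maximisers. Then $\psi_{v_\kappa(x)}(y)\to y/v_0(x)$ pointwise, and Fatou's lemma gives
$$\liminf_{\kappa\to0}\int g_x\,\psi^2_{v_\kappa(x)}\ge1/v_0(x).$$
For fixed $\kappa$, $J_n(v)$ converges in probability to $\sum_x\nu_xxx^T\int g_x\psi_{v(x)}^2$, uniformly on $\mathcal V_0$. By Step 4, $n\operatorname{Cov}(\beta\mid\mathbf y_n)=\hat H^{-1}+o_P(1)$. By (10), $\hat H\succeq\hat J$ with probability tending to one. The result follows. ∎
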